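\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\Ty}{\mathcal{T}}
\newcommand{\vs}{\bm{\varsigma}}

\begin{document}
\title{The Exact OFF-to-ON Ratio for Tracking Consensus of Random
Strict-Feedback Agents with Linear Growth under Intermittent Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how long the outages of an intermittent controller may last before tracking consensus of a high-order multi-agent system (MAS) can no longer be guaranteed. The followers are strict-feedback systems of order $n\ge2$ with unknown nonlinearities of linear growth. They are disturbed by colored noise with bounded second moment, assumed stationary and ergodic if its coefficients are unbounded. The leader and its first $n$ derivatives are bounded, and it reaches every follower through a directed graph. All inputs are zero in the OFF mode, each OFF interval is at most $r$ times the preceding ON interval, and the cycle lengths are bounded above but not below. It is proved that practical tracking in probability, uniformly over these schedules, can be guaranteed for every given growth bound and cycle bound if and only if $r<r_n$. Here $r_2=\infty$, and for $n\ge3$ the number $r_n$ is the first positive zero of a family of truncated binomial series. In particular $r_3=r_4=2+2\sqrt2$ and $r_n=1+(\ln n+\ln\ln n+O(1))/n$. Below $r_n$, a distributed linear protocol with a bounded timer-dependent gain succeeds. At or above $r_n$, every deterministic causal protocol fails for some agents of the class, even if it is centralized, nonlinear and has unlimited memory. Consequently, being ON for half of each cycle suffices for every order, even with a constant gain, and no smaller share suffices for all orders.
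\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} multi-agent system (MAS) depends on sensors, actuators and channels that are not always available. It is also exposed to random disturbances, and the models of its agents are rarely known exactly. A basic specification for such a network is its resiliency level, that is, the amount of outage it can suffer while the followers keep tracking their leader. We first review what is known about this quantity.

Disturbances of finite power are described by random differential equations driven by colored noise, for which noise-to-state stability criteria are developed in \cite{wu}. In this framework, Azarbahram \cite{azar} studies high-order strict-feedback followers whose network alternates between an ON mode and an OFF mode. Each follower tracks a virtual chain of integrators, whose input is zero in the OFF mode. A quadratic Lyapunov function decays at a rate $\delta_\alpha$ in one mode and grows at a rate $\delta_\beta$ in the other. The virtual errors therefore stay bounded if every OFF interval is shorter, with a margin, than $\delta_\alpha/\delta_\beta$ times the preceding ON interval. In the second-order example of \cite{azar}, this ratio is about $13\%$.

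Balancing a decay rate against a growth rate is the usual method in periodic and aperiodic intermittent control \cite{li,wen,liu}. Recent work treats fixed-time tracking \cite{xue} and input saturation \cite{silva}. The resulting conditions are sufficient, and they leave open whether the restriction comes from the proof, from the protocol, or from the problem. For agents of order $n$, one quadratic function with two rates cannot certify a ratio above $1/(n-1)$; see Remark~\ref{rem:quad}.

More is known under other assumptions on the schedule. If the ON intervals have a known minimum length, the overshoot estimate of \cite{cheng} lets a high gain contract the state in each of them. Arbitrary almost sure decay rates are available under a class of random switching laws \cite{colonius}, and persistence filters handle known smooth control gains \cite{srikant}. Predictors give strong resilience to denial of service when the actuator stays active during an outage \cite{feng}. The closest work on fundamental limits is that of Chitour and Sigalotti \cite{chitour}. They consider constant gains and signals whose average over every window of fixed length is bounded below. They show that an integrator chain is then always stabilizable, but that in the plane the achievable decay rate is finite when the average is small. That work does not compute the critical average, and it does not restrict dynamic or nonlinear controllers.

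Motivated by this discussion, this paper finds the exact resiliency level for the cycle-by-cycle constraint of \cite{azar}, among all deterministic causal protocols that apply zero input in the OFF mode. No minimum ON time is assumed. The main contributions are as follows.
\textbf{(\textit{i})} In contrast to the sufficient conditions of \cite{azar,li,wen,liu}, a necessary and sufficient condition $r<r_n$ is obtained for tracking, uniformly over the schedules, by the whole class of agents with linear growth (Theorem~\ref{thm:main}). The number $r_n$ is explicit and depends only on the order. The same condition decides whether a controllable single-input linear system admits arbitrary decay rates (Corollary~\ref{cor:lin}).
\textbf{(\textit{ii})} Compared with \cite{azar}, whose local controllers act continuously, the proposed protocol needs only relative measurements in the ON mode, and the graph may be directed. The price is the linear growth assumption. For every order, a constant gain already tolerates OFF intervals as long as the preceding ON intervals (Theorem~\ref{thm:suf}).
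\textbf{(\textit{iii})} Compared with \cite{chitour}, the impossibility result covers every order $n\ge3$ and protocols that are nonlinear, time-varying or dynamic (Theorem~\ref{thm:nec}).

Both directions rest on one observation. In the OFF mode an integrator chain follows its Taylor polynomial, and Taylor extrapolation from time $t$ to time $(1+r)t$ multiplies $t^a$ by a truncation of the binomial series of $(1+r)^a$. If these multipliers are positive for all $a\in[0,1]$, the transient can be shaped so that no interruption causes an overshoot. If one of them vanishes, every transient obeys an integral identity that forces an overshoot. The supporting tools are classical: the Mellin transform, separation of time scales \cite{kokotovic}, and high-gain scaling of triangular systems \cite{tsinias}.

Section II formulates the problem. Section III constructs the protocol and proves that its resiliency level cannot be improved. Section IV gives numerical values and revisits the example of \cite{azar}. Section V concludes.

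\section{Preliminaries and Problem Formulation}
The $N$ followers interact over a fixed directed graph with weights $a_{i,j}\ge0$ and Laplacian $\bm{\mathcal L}$. The weight $b_i\ge0$ is positive when follower $i$ observes the leader, and $\bm H=\bm{\mathcal L}+\mathrm{diag}[b_1,\ldots,b_N]$. The matrix $\bm A\in\mathbb R^{n\times n}$ has ones on its superdiagonal and zeros elsewhere, $\bm B=[0,\ldots,0,1]^{\rm T}$, and $\bm A_N=\bm I_N\otimes\bm A$. The Euclidean norm is $\|\cdot\|$. Other norms, and the operator norms they induce, are written $|\cdot|$. The letters $C$ and $c$ denote positive constants that may change from line to line. We put
\[
\tr{t}=\min\{t,1\},\qquad \Ty_k^h y(t)=\sum_{j=0}^k\frac{h^j}{j!}\,y^{(j)}(t).
\]

\subsubsection{Agents}
Let $n\ge2$ and $\bar{\bm x}_{i,q}=[x_{i,1},\ldots,x_{i,q}]^{\rm T}$. Follower $i$ has the state $\bm x_i=\bar{\bm x}_{i,n}$ and the dynamics
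\begin{equation}\label{dyn}
\dot x_{i,q}=x_{i,q+1}+f_{i,q}(\bar{\bm x}_{i,q})+\bm g_{i,q}^{\rm T}(\bar{\bm x}_{i,q})\bm\xi_i,\qquad q=1,\ldots,n,
\end{equation}
where $x_{i,n+1}=u_i$ is the input. For the leader signal $z_r$, put $\bar{\bm z}_r=[z_r,\ldots,z_r^{(n-1)}]^{\rm T}$ and $\vs_i=\bm x_i-\bar{\bm z}_r$. The stacked errors and noises are $\vs$ and $\bm\xi$.

\begin{assumption}\label{as1}
There is a directed path from the leader to every follower. The signal $z_r$ is of class $C^n$, and $|z_r^{(l)}|\le c_z$ for $l=0,\ldots,n$.
\end{assumption}

Under the path condition, every eigenvalue of $\bm H$ has positive real part \cite{hu}.

\begin{assumption}\label{as2}
The functions $f_{i,q}$ and $\bm g_{i,q}$ are unknown and locally Lipschitz. For known $L>0$ and $L_g\ge0$,
\[
|f_{i,q}|\le L(1+\|\bar{\bm x}_{i,q}\|),\qquad \|\bm g_{i,q}\|\le L+L_g\|\bar{\bm x}_{i,q}\|.
\]
\end{assumption}

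\begin{assumption}\label{as3}
The process $\bm\xi$ has continuous paths and $\sup_tE\|\bm\xi(t)\|^2\le\xi^*$ for a known $\xi^*$. If $L_g>0$, it is in addition a strictly stationary ergodic process on $\mathbb R$.
\end{assumption}

\subsubsection{Schedules and protocols}
A schedule is an unbounded sequence $0=\tau^{[0]}<\tau^{[0,e]}<\tau^{[1]}<\tau^{[1,e]}<\cdots$. The network is ON during $[\tau^{[\kappa]},\tau^{[\kappa,e]})$ and OFF during $[\tau^{[\kappa,e]},\tau^{[\kappa+1]})$. These two intervals form the cycle that starts at $\tau^{[\kappa]}$. For $r,T>0$, the class $\mathscr S(r,T)$ consists of the schedules such that, for all $\kappa$,
\begin{equation}\label{sched}
\tau^{[\kappa+1]}-\tau^{[\kappa,e]}\le r\,(\tau^{[\kappa,e]}-\tau^{[\kappa]}),\qquad \tau^{[\kappa+1]}-\tau^{[\kappa]}\le T.
\end{equation}
Thus the network is ON for at least the share $1/(1+r)$ of each cycle.

\begin{defn}\label{def:prot}
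A \emph{causal protocol} is a deterministic rule that, for given agents, initial states, leader and noise path, assigns locally integrable inputs $u_1,\ldots,u_N$ to every schedule. The inputs must vanish in the OFF mode. If two schedules have the same mode at every time in $[0,t)$, their inputs must agree almost everywhere on $[0,t)$.
\end{defn}

A causal protocol may be centralized and may know the model. It does not know when the current ON interval will end. The virtual layer of \cite{azar} is the case $f_{i,q}=0$, $\bm g_{i,q}=\bm0$ with a constant gain.

\begin{defn}\label{def:track}
A protocol achieves \emph{uniform tracking} on $\mathscr S(r,T)$ at rate $\nu>0$ if for every $l_0\in(0,1)$ there is a constant $R$ such that
\begin{equation}\label{nss}
P\big(\|\vs(t)\|\le Re^{-\nu t}\|\vs(0)\|+R\big)\ge1-l_0
\end{equation}
for all $t\ge0$, all initial states and all schedules in $\mathscr S(r,T)$.
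\end{defn}

This is an exponential form of the noise-to-state practical stability in probability used in \cite{azar}. Here $R$ may depend on the law of the noise, but not on the schedule.

\subsubsection{Problem formulation}
A ratio $r>0$ is \emph{tolerable for order $n$} if, for every graph as in Assumption~\ref{as1} and all $T,c_z,L,L_g,\xi^*$, one causal protocol achieves uniform tracking on $\mathscr S(r,T)$, at some rate, whenever Assumptions~\ref{as1}--\ref{as3} hold with these constants. The problem is to find all tolerable ratios.

\section{Design and Analysis}
\subsection{The critical ratio}
Let
\[
Q_k(a,s)=\sum_{j=0}^k\binom aj s^j,\qquad \binom aj=\frac{a(a-1)\cdots(a-j+1)}{j!},
\]
so that $\Ty_k^{st}y(t)=Q_k(a,s)\,t^a$ for $y(t)=t^a$. Define
\begin{equation}\label{rn}
r_n=\sup\big\{r>0:\ Q_k(a,s)>0\text{ for all }0\le k\le n-1,\ a\in[0,1],\ s\in[0,r]\big\}.
\end{equation}

\begin{lem}\label{lem:rn}
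One has $r_2=\infty$. For $n\ge3$, let $m$ be the largest even integer not exceeding $n-1$. Then
\begin{equation}\label{root}
r_n=\min\{s>0:\ Q_m(a,s)=0\text{ for some }a\in(0,1)\}.
\end{equation}
The sequence $r_n$ is nonincreasing, $r_n>1$, $r_3=r_4=2+2\sqrt2$, and $r_n=1+(\ln n+\ln\ln n+O(1))/n$.
\end{lem}

\begin{proof}
The polynomials $Q_0=1$ and $Q_1=1+as$ are positive, so $r_2=\infty$. Monotonicity is clear from \eqref{rn}. For odd $k$ and $a\in[0,1]$ one has $\binom ak\ge0$, and hence $Q_k\ge Q_{k-1}$. For even $k$,
\[
Q_k(a,s)=1+\sum_{j<k,\ j\text{ odd}}\binom aj s^j\Big(1-s\,\frac{j-a}{j+1}\Big).
\]
The factor in parentheses decreases with $j$. If $Q_k\le0$, one of these factors is negative, so all later ones are, and $Q_m\le Q_k\le0$ for even $m\ge k$. Therefore only $k=m$ matters in \eqref{rn}.

The minimum of $Q_2(a,s)$ over $a\in[0,1]$ is $1$ for $s\le2$ and $1-(s-2)^2/8$ for $s>2$. This gives $r_3=r_4=2+2\sqrt2$, and $r_n<5$ for $n\ge3$. Since $Q_m(a,0)=Q_m(0,s)=1$ and $Q_m(1,s)=1+s$, compactness gives \eqref{root}.

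Comparing coefficients shows that $(1+s)\partial_sQ_m-aQ_m=-\gamma(a)s^m$, where $\gamma(a)=a\prod_{j=1}^m(1-a/j)$. Hence
\begin{equation}\label{Qint}
Q_m(a,s)=(1+s)^a\Big[1-\gamma(a)\int_0^s\frac{t^m\,dt}{(1+t)^{1+a}}\Big].
\end{equation}
Let $\Lambda=\sum_{j=1}^m1/j$. Then $\gamma(a)\le ae^{-a\Lambda}\le1/(e\Lambda)$ and $\gamma(1/(2\Lambda))\ge1/(4\Lambda)$. At $s=r_n$ the bracket in \eqref{Qint} vanishes for some $a$ and is nonnegative for all $a\in[0,1]$. Using $1\le(1+t)^{1+a}\le36$, we obtain
\[
e(m+1)\Lambda\le r_n^{\,m+1}\le144(m+1)\Lambda.
\]
This proves $r_n>1$, and taking logarithms gives the asymptotic formula.
\end{proof}

\subsection{Transients that can be interrupted at any time}
The first design step is scalar. A positive function $y\in C^\infty[0,\infty)$ with $y(0)=1$ is an \emph{$r$-profile} if $p=-y'/y$ is positive on $[0,\infty)$, is constant for large $t$, and
\begin{equation}\label{prof}
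|\Ty_k^hy(t)|<1\qquad\text{for }t>0,\quad 0\le h\le rt,\quad 0\le k\le n-1.
\end{equation}
As $t\to0$, the quantity $\Ty_k^hy(t)$ equals $1-p(0)(t+h)+O(t^2)$, with $h$ omitted if $k=0$. As $t\to\infty$, it tends to zero uniformly in $h\le rt$. By compactness, every $r$-profile therefore has a constant $\delta_0>0$ such that, on the same range,
\begin{equation}\label{prof2}
|\Ty_k^hy(t)|\le1-\delta_0\tr t.
\end{equation}

For the exponential profile, put
\[
e_k(u)=\sum_{j=0}^k\frac{(-u)^j}{j!},\qquad
\frac1{\underline r_n}=\max_{1\le k\le n-1}\ \sup_{u>0}\frac{\ln|e_k(u)|}{u}.
\]
One has $0\le e_k\le1$ on $[0,1]$ and $|e_k(u)|<e^u$ for $u>0$. The quotient above is positive for large $u$ and tends to zero. Hence $1<\underline r_n<\infty$.

\begin{lem}\label{lem:prof}
An $r$-profile exists for every $0<r<r_n$. If $r<\underline r_n$, then $e^{-t}$ is an $r$-profile.
\end{lem}

\begin{proof}
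For $y=e^{-t}$ one has $|\Ty_k^hy(t)|=|e_k(h)|e^{-t}\le e^{h/\underline r_n-t}$. This proves the second claim.

For the first claim we use a power of $t$ whose exponent drifts slowly from $1$ to $0$. Fix a smooth $\alpha:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, is positive on $(0,1)$, and vanishes on $[1,\infty)$. For $\varepsilon\in(0,1)$ let
\[
\psi(t)=\exp\Big(-\frac1\varepsilon\int_{\varepsilon\ln t}^\infty\alpha(v)\,dv\Big),\qquad\psi(0)=0.
\]
This function is smooth and nondecreasing. It is linear on $[0,1]$ and equals $1$ for $t\ge t_1=e^{1/\varepsilon}$. Put $\vartheta=t\,d/dt$ and $a(t)=\alpha(\varepsilon\ln t)$. Then $\vartheta\psi=a\psi$, and $\vartheta^la=O(\varepsilon)$ for each $l\ge1$. Since $t^j(d/dt)^j=\vartheta(\vartheta-1)\cdots(\vartheta-j+1)$,
\begin{equation}\label{slow}
\Ty_k^h\psi(t)=\big[Q_k(a(t),h/t)+O(\varepsilon)\big]\psi(t),
\end{equation}
uniformly on the range in \eqref{prof}.

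Because $r<r_n$, each $Q_k$ with $k\le n-1$ has a positive minimum on $[0,1]\times[0,r]$. Thus \eqref{slow} is positive for small $\varepsilon$. Since $Q_k(0,s)=1$, there is $v_0<1$ such that $Q_k(\alpha(v),s)\le3/2$ for $v\ge v_0$ and $s\in[0,r]$. For $\varepsilon\ln t\le v_0$ one has $\psi(t)\le\exp(-\varepsilon^{-1}\int_{v_0}^1\alpha)$, which tends to zero with $\varepsilon$. We may therefore fix $\varepsilon$ so that $0<\Ty_k^h\psi(t)<2$ on the whole range. In other words, $1-\psi$ satisfies \eqref{prof}.

It remains to add an exponential tail. Let $\mu=1/(rt_1)$, $\eta\in(0,1)$ and
\[
y(t)=(1-\eta)(1-\psi(t))+\eta e^{-\mu t}.
\]
For $t\le t_1$ one has $\mu h\le1$, so $\Ty_k^hy(t)$ is a convex combination of two numbers in $(-1,1)$. For $t\ge t_1$ it equals $\eta\,e_k(\mu h)e^{-\mu t}$, whose modulus is below $1$ for all $h\le rt$ if $\eta$ is small. Finally $y>0$, $y'<0$, and $p=\mu$ for $t\ge t_1$.
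\end{proof}

\subsection{The distributed protocol}
Fix an $r$-profile $y$. For numbers $\lambda_1=1$ and $\lambda_2,\ldots,\lambda_n\ge1$, define differential operators by $D_0x=x$ and
\[
D_kx=\Big(\frac d{dt}+\lambda_kp(\lambda_kt)\Big)D_{k-1}x=x^{(k)}+\bm d_k(t)\,[x,\ldots,x^{(k-1)}]^{\rm T},\qquad k=1,\ldots,n-1.
\]
The rows $\bm d_k$ are smooth and eventually constant, so they are bounded together with each of their derivatives. The gain is
\begin{equation}\label{gain}
\bm K(t)=\lambda_n\,[\bm d_{n-1}(t),\ 1].
\end{equation}
For $y=e^{-t}$ it is the constant row of coefficients of $\lambda_n\prod_{k<n}(s+\lambda_k)$. With a further parameter $\theta\ge1$, design the protocol as
\begin{equation}\label{prot}
u_i=\begin{cases}
\bm K\big(\theta(t-\tau^{[\kappa]})\big)\,\mathrm{diag}[\theta^n,\ldots,\theta]\,\bm\zeta_i,&t\in[\tau^{[\kappa]},\tau^{[\kappa,e]}),\\
0,&t\in[\tau^{[\kappa,e]},\tau^{[\kappa+1]}),
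\end{cases}
\end{equation}
where $\bm\zeta_i=\sum_ja_{i,j}(\bm x_j-\bm x_i)+b_i(\bar{\bm z}_r-\bm x_i)$. A follower needs only its relative measurements and the time since the network last came ON.

Let $\bm\Phi(t,s)$ be the transition matrix of the nominal ON dynamics $\dot\vs=(\bm A_N-\bm H\otimes\bm B\bm K(t))\vs$. The next lemma gives one norm that is contracted by every admissible cycle, however short or long.

\begin{lem}\label{lem:contr}
Let all eigenvalues of $\bm H$ have positive real part. For every $r$-profile there are $\lambda_2,\ldots,\lambda_n$, a norm on $\mathbb R^{Nn}$ and constants $C,c,\delta>0$ such that
\begin{align}
|\bm\Phi(t,s)|&\le Ce^{-c(t-s)},&&0\le s\le t,\label{on}\\
|e^{h\bm A_N}\bm\Phi(t,0)|&\le e^{-\delta(t+h)},&&0\le h\le rt.\label{cyc}
\end{align}
\end{lem}

\begin{proof}
Throughout, $0\le h\le rt$. The $\lambda_k$ are chosen one at a time by the following rule. Suppose that a map $(X,w)\mapsto(X^+,w^+)$ satisfies, for all large $\lambda$,
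\begin{equation}\label{two}
\begin{aligned}
|X^+|&\le(1-\delta\tr t)|X|+C\lambda^{-1}\tr{\lambda t}|w|,\\
|w^+|&\le(1-\delta\tr{\lambda t})|w|+C\tr t|X|,
\end{aligned}
\end{equation}
with $\delta$ and $C$ independent of $\lambda,t,h$. Put $\beta=\delta/(2C)$ and fix a large $\lambda\ge\max\{1,2C/(\beta\delta)\}$. Since $\tr{\lambda t}\ge\tr t$, the norm $|X|+\beta|w|$ is then contracted by the factor $1-\delta\tr t/2$.

\emph{Step 1: the reduced maps.} For $1\le k\le n-1$ and $X\in\mathbb R^k$, let $x$ solve $D_kx=0$ with $[x,\ldots,x^{(k-1)}]^{\rm T}(0)=X$, and set
\[
\bm M_k(t,h)X=\big[\Ty_{n-1-j}^hx^{(j)}(t)\big]_{j=0}^{k-1}.
\]
Let $\bm\Psi_k(t,s)$ be the transition matrix of the companion form of $D_kx=0$. The change to the coordinates $D_0x,\ldots,D_{k-1}x$ is bounded and has a bounded inverse. It turns the system into a cascade with diagonal entries $-\lambda_jp(\lambda_jt)\le-\inf p<0$. Hence $|\bm\Psi_k(t,s)|\le Ce^{-c(t-s)}$, and $|x^{(j)}(t)|\le Ce^{-ct}|X|$ for $j\le n$. It follows that
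\begin{equation}\label{near}
|\Ty_{n-1-j}^hx^{(j)}(t)-x^{(j)}(0)|\le C\tr t|X|,\qquad 0\le j\le n-1.
\end{equation}

We show by induction that $\lambda_2,\ldots,\lambda_k$ and a norm on $\mathbb R^k$ can be chosen so that, for some $\delta_k>0$,
\begin{equation}\label{ind}
|\bm M_k(t,h)|\le1-\delta_k\tr t.
\end{equation}
For $k=1$ this is \eqref{prof2}. Assume it for some $k\le n-2$ and write $\lambda=\lambda_{k+1}$. The constants below do not depend on $\lambda\ge1$. On $\mathbb R^{k+1}$ use the coordinates $(X,w)$ with $w=x^{(k)}(0)+\bm d_k(0)X$. The equation $D_{k+1}x=0$ is equivalent to $D_kx=w\,y(\lambda t)$. The image of $(X,w)$ under $\bm M_{k+1}$ is
\[
X^+=\big[\Ty_{n-1-j}^hx^{(j)}(t)\big]_{j=0}^{k-1},\qquad w^+=\Ty_{n-1-k}^hx^{(k)}(t)+\bm d_k(0)X^+.
\]
If $w=0$, then $X^+=\bm M_kX$, and \eqref{near} gives $|w^+|\le C\tr t|X|$.

Next let $X=0$ and $w=1$, and write $X(t)=[x,\ldots,x^{(k-1)}]^{\rm T}(t)$. Decrease $c$ so that $y(t)\le e^{-2ct}$. Variation of constants gives
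\begin{equation}\label{Xs}
|X(t)|\le C\int_0^te^{-c(t-s)}e^{-2c\lambda s}\,ds\le Ce^{-ct}\lambda^{-1}\tr{\lambda t}.
\end{equation}
Repeated differentiation of $x^{(k)}=y(\lambda t)-\bm d_k(t)X(t)$ yields
\begin{equation}\label{der}
x^{(k+l)}(t)=\lambda^ly^{(l)}(\lambda t)+O\Big(|X(t)|+\sum_{0\le i<l}\lambda^i|y^{(i)}(\lambda t)|\Big).
\end{equation}
The derivatives of $y$ decay exponentially. So for integers $0\le i<q\le n$,
\begin{equation}\label{pow}
h^q\lambda^i|y^{(i)}(\lambda t)|\le r^q\lambda^{i-q}(\lambda t)^q|y^{(i)}(\lambda t)|\le C\lambda^{-1}\tr{\lambda t}.
\end{equation}
In $\Ty_{n-1-j}^hx^{(j)}$ with $j\le k$, the derivative $x^{(k+l)}$ carries the factor $h^{k+l-j}$. Thus \eqref{Xs} and \eqref{pow} bound every term, except the leading terms of \eqref{der} when $j=k$. Those terms add up to $(\Ty_{n-1-k}^{\lambda h}y)(\lambda t)$. Hence
\[
|X^+|+\big|w^+-(\Ty_{n-1-k}^{\lambda h}y)(\lambda t)\big|\le C\lambda^{-1}\tr{\lambda t}.
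\]
By linearity, \eqref{prof2} and \eqref{ind}, the inequalities \eqref{two} hold for large $\lambda$. This proves \eqref{ind} for $k+1$.

\emph{Step 2: the network.} Now $\lambda=\lambda_n$. Let $X(t)$ stack the first $n-1$ components of all the $\vs_i$, with the sum of the norms from Step 1. Let $\bm d$, $\bm\Psi$ and $\bm M$ denote $\bm d_{n-1}$, $\bm\Psi_{n-1}$ and $\bm M_{n-1}$ acting on each agent separately. Put $w(t)=[\varsigma_{i,n}(t)]_{i=1}^N+\bm d(t)X(t)$. In the ON mode,
\[
\dot X=\bm F_0(t)X+\bm F_1w,\qquad \dot w=-\lambda\bm Hw+\bm F_2(t)X+\bm F_3(t)w.
\]
Here $\bm F_0$ generates $\bm\Psi$, and all $\bm F_j$ are bounded and independent of $\lambda$. A Lyapunov equation for $\bm H$ provides a norm on $\mathbb R^N$ and a constant $c$, fixed for this step, such that $|e^{-t\bm H}|\le e^{-2ct}$ and $|\bm\Psi(t,s)|\le Ce^{-2c(t-s)}$.

Let $(X_0,w_0)$ be the initial value and $\varrho=|X_0|+|w_0|$. Let $m_X$ and $m_w$ be the maxima of $e^{cs}|X(s)|$ and $e^{cs}|w(s)|$ on $[0,t]$. Variation of constants gives
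\[
m_X\le C(|X_0|+m_w),\qquad m_w\le|w_0|+C\lambda^{-1}(m_X+m_w).
\]
So $m_X+m_w\le C\varrho$ for large $\lambda$. This argument works from any initial time and proves \eqref{on}. Substituting the bound into the formula for $w$ gives
\begin{equation}\label{w}
|w(t)-e^{-\lambda t\bm H}w_0|\le C\varrho\,e^{-ct}\lambda^{-1}\tr{\lambda t}.
\end{equation}
Put $\mathcal R=\lambda^{-1}(\tr t|X_0|+\tr{\lambda t}|w_0|)$, and note that $\varrho\lambda^{-1}\tr t\tr{\lambda t}\le\mathcal R$. From \eqref{w},
\begin{align*}
|X(t)-\bm\Psi(t,0)X_0|&\le C\int_0^te^{-2c(t-s)}|w(s)|\,ds\le Ce^{-ct}\mathcal R,\\
h^j|w(t)|&\le C\mathcal R,\qquad 1\le j\le n-1.
\end{align*}

Let $(X^+,w^+)$ represent $e^{h\bm A_N}\vs(t)$ in the coordinates used at time $0$. The vector $X^+$ is linear in $X(t)$ and $w(t)$. The coefficients of $X(t)$ are $O((1+t)^n)$, and those of $w(t)$ are $h^j/j!$ with $j\ge1$. If $(X(t),w(t))$ is replaced by $(\bm\Psi(t,0)X_0,0)$, the result is $\bm MX_0$. Consequently
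\[
|X^+-\bm MX_0|\le C\mathcal R.
\]
The components $\varsigma_{i,n}$ are constant in the OFF mode, so $w^+=w(t)-\bm d(t)X(t)+\bm d(0)X^+$. Each of $\bm M-\bm I$, $\bm\Psi(t,0)-\bm I$ and $\bm d(t)-\bm d(0)$ is $O(\tr t)$. With \eqref{w} and $\lambda^{-1}\tr{\lambda t}\le\tr t$, this gives
\[
|w^+|\le\big(e^{-2c\lambda t}+C\lambda^{-1}\tr{\lambda t}\big)|w_0|+C\tr t|X_0|.
\]
The last two estimates and \eqref{ind} imply \eqref{two} for large $\lambda$. We obtain a norm and $\delta'>0$ with $|e^{h\bm A_N}\bm\Phi(t,0)|\le1-\delta'\tr t$. By \eqref{on}, the same quantity is at most $C(1+t)^ne^{-ct}$. Since $t+h\le(1+r)t$, the two bounds together give \eqref{cyc} for a small $\delta$.
\end{proof}

This completes the design. The parameter $\theta$ is used to dominate the nonlinearities and the noise.

\begin{thm}\label{thm:suf}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $0<r<r_n$ and $\nu>0$. Choose $\bm K$ by Lemmas~\ref{lem:prof} and~\ref{lem:contr}. There is $\theta_0$, depending only on this design and on $L,L_g,\xi^*,\nu$, such that the following holds for all $\theta\ge\theta_0$ and $T>0$. The closed loop \eqref{dyn}, \eqref{prot} has a unique global solution and achieves uniform tracking on $\mathscr S(r,T)$ at rate $\nu$. If $L_g=0$, then also
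\begin{equation}\label{mean}
E\|\vs(t)\|\le Ce^{-\nu t}\|\vs(0)\|+C(1+\sqrt{\xi^*}).
\end{equation}
For $r<\underline r_n$, and in particular for $r\le1$, the same conclusions hold with a constant gain $\bm K$.
\end{thm}

\begin{proof}
For each noise path, the vector field is locally Lipschitz in the state and has linear growth, locally uniformly in time. Hence solutions are unique and global.

Let $\bm e$ stack the scaled errors $\theta^{1-q}\varsigma_{i,q}$. Then $\dot{\bm e}=\theta\bm{\mathcal A}(t)\bm e+\bm\Delta$. The matrix $\bm{\mathcal A}(t)$ equals $\bm A_N-\bm H\otimes\bm B\bm K(\theta(t-\tau^{[\kappa]}))$ in the ON mode and $\bm A_N$ in the OFF mode. The entry $\Delta_{i,q}$ is $\theta^{1-q}(f_{i,q}+\bm g_{i,q}^{\rm T}\bm\xi_i)$, minus $\theta^{1-n}z_r^{(n)}$ if $q=n$. Since $\theta^{1-q}\|\bar{\bm x}_{i,q}\|\le\|\bm e\|+\sqrt n\,c_z$,
\[
\|\bm\Delta\|\le C(1+L_g\|\bm\xi\|)\|\bm e\|+C(1+\|\bm\xi\|),
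\]
with constants independent of $\theta$ and $T$. The first constant is also independent of $c_z$. Along a given solution, split $\bm\Delta$ in proportion to the two terms on the right. This gives measurable $\bm\Gamma$ and $\bm v$ such that, in the norm of Lemma~\ref{lem:contr},
\[
\bm\Delta=\bm\Gamma(t)\bm e+\bm v(t),\qquad|\bm\Gamma|\le\ell:=C(1+L_g\|\bm\xi\|),\qquad|\bm v|\le C(1+\|\bm\xi\|).
\]
Let $\bm U$ and $\bm U_\Gamma$ be the transition matrices of $\theta\bm{\mathcal A}$ and $\theta\bm{\mathcal A}+\bm\Gamma$, and put $J(s,t)=\int_s^t\ell$.

Consider a cycle that starts at $\tau$, and take $c$ from \eqref{on}. Let $\omega$ be the continuous function with $\omega(\tau)=0$, slope $-\theta c$ in the ON mode, and slope $\theta c/(2r)$ in the OFF mode. Decrease $\delta$ so that $\delta\le c/(2+2r)$. By \eqref{sched}, $\omega(t)\le-\theta\delta(t-\tau)$ throughout the cycle. Since $e^{h\bm A_N}$ grows polynomially in $h$, \eqref{on} gives $|\bm U(t,s)|\le C_0e^{\omega(t)-\omega(s)}$ for $s\le t$ in the cycle. Here $C_0\ge1$ is independent of $\theta$ and of the cycle. The Peano--Baker expansion in $\bm\Gamma$ then yields
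\begin{align}
|\bm U_\Gamma(t,s)|&\le C_0e^{\omega(t)-\omega(s)}e^{C_0J(s,t)},\label{pb1}\\
|\bm U_\Gamma(t,\tau)-\bm U(t,\tau)|&\le C_0e^{\omega(t)}\big(e^{C_0J(\tau,t)}-1\big).\nonumber
\end{align}
By \eqref{cyc}, $|\bm U(t,\tau)|\le e^{-\theta\delta(t-\tau)}$. Bernoulli's inequality $1+C_0(z-1)\le z^{C_0}$ now gives
\begin{equation}\label{pb2}
|\bm U_\Gamma(t,\tau)|\le e^{-\theta\delta(t-\tau)+C_0^2J(\tau,t)}.
\end{equation}
This bound has no prefactor, so it can be multiplied over any number of cycles.

For arbitrary $0\le s\le t$, use \eqref{pb1} in the cycle containing $s$, whose length is at most $T$, and use \eqref{pb2} afterwards. Then
\[
|\bm U_\Gamma(t,s)|\le C_{\theta,T}\exp\Big(-\theta\delta(t-s)+C_1\int_s^t(1+L_g\|\bm\xi\|)\Big),
\]
with $C_1$ independent of $\theta$ and $T$. Choose $\theta_0\ge1$ with $\theta_0\delta\ge\nu+1+C_1(1+L_g\sqrt{\xi^*})$, and set
\[
Z(s,t)=\exp\int_s^t\Big(C_1L_g\big(\|\bm\xi\|-\sqrt{\xi^*}\big)-1\Big).
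\]
For fixed $\theta\ge\theta_0$ and $T$, every schedule in $\mathscr S(r,T)$ satisfies
\begin{equation}\label{path}
\|\vs(t)\|\le Ce^{-\nu t}Z(0,t)\|\vs(0)\|+C\int_0^te^{-\nu(t-s)}Z(s,t)\big(1+\|\bm\xi(s)\|\big)\,ds.
\end{equation}
The right side does not depend on the schedule.

If $L_g=0$, then $Z\le1$ and the integral has mean at most $(1+\sqrt{\xi^*})/\nu$. This gives \eqref{mean}, and Markov's inequality gives \eqref{nss}. If $L_g>0$, Birkhoff's ergodic theorem and $E\|\bm\xi\|\le\sqrt{\xi^*}$ show that $\sup_{t\ge0}Z(0,t)$ and $\sup_{s\le0}Z(s,0)$ are finite almost surely. Extend the integral in \eqref{path} to $(-\infty,t]$. The extended integral is almost surely finite at $t=0$, and by stationarity its law does not depend on $t$. This again gives \eqref{nss}.

For $r<\underline r_n$, apply the same proof with the profile $e^{-t}$.
\end{proof}

\subsection{No causal protocol reaches the critical ratio}
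The obstruction is already present in one chain of integrators without noise.

\begin{thm}\label{thm:nec}
For every $n\ge3$ there is a constant $\Theta_n\ge0$ with the following property. Let $r\ge r_n$ and $\nu T>\Theta_n$. For the system $\dot{\bm x}=\bm A\bm x+\bm Bu$, every causal protocol and every $\bm x(0)\ne\bm0$,
\[
\sup_{\mathscr S(r,T)}\ \sup_{t\ge0}\ e^{\nu t}\|\bm x(t)\|=\infty.
\]
\end{thm}

\begin{proof}
The class $\mathscr S(r,T)$ grows with $r$, so we take $r=r_n$. By Lemma~\ref{lem:rn} there are $m\in\{n-2,n-1\}$, $m\ge2$, and $a\in(0,1)$ with $Q_m(a,r)=0$. Suppose that $\nu>0$ and $\|\bm x(t)\|\le C_*e^{-\nu t}$ for all schedules. We show that $\nu T$ is bounded in terms of $n$.

\emph{Step 1: a nearly worst cycle start.} Put $v=x_{n-m}$, so that $v^{(m+1)}=u$. Let $S$ be the supremum of $e^{\nu t}|v(t)|$ over all schedules and times. If $S=0$, then $x_2=\cdots=x_n=0$ and $x_1$ is constant, which is incompatible with decay and $\bm x(0)\ne\bm0$. Hence $0<S\le C_*$.

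The supremum is unchanged if $t$ is restricted to cycle starts. Indeed, an OFF interval can be ended early, and an ON interval can be ended early and followed by an arbitrarily short OFF interval. Both changes respect \eqref{sched}, and by causality they preserve the earlier trajectory. For $\eta\in(0,1)$ we can thus choose a schedule and a cycle start $\tau$ with $e^{\nu\tau}|v(\tau)|\ge S/(1+\eta)$.

Continue this schedule from $\tau$ with an ON interval of length $G=T/(1+r)$, and let $\varphi(t)=v(\tau+t)/v(\tau)$ for $0\le t\le G$. For $0<t\le G$ and $0<h\le rt$, it is also admissible to switch OFF at $\tau+t$ for a time $h$. By causality the state at $\tau+t$ is the same. Since the input then vanishes, $v$ takes the value $v(\tau)\Ty_m^h\varphi(t)$ at time $\tau+t+h$. The definition of $S$ gives
\begin{equation}\label{key}
|\Ty_m^h\varphi(t)|\le(1+\eta)e^{-\nu t},\qquad0<t\le G,\quad0\le h\le rt.
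\end{equation}
Moreover $\varphi(0)=1$, and $|\varphi^{(j)}|\le2C_*/S$ for $j\le m$ because these derivatives are normalized state components. So $\Ty_m^{rt}\varphi(t)-1\le\min\{\eta,Ct\}$ with $C$ independent of $\eta$. Therefore
\begin{equation}\label{upper}
\mathcal I:=\int_0^G\big(\Ty_m^{rt}\varphi(t)-1\big)\frac{dt}{t^{1+a}}\le\int_0^G\min\{\eta,Ct\}\frac{dt}{t^{1+a}},
\end{equation}
and the right side tends to zero as $\eta\to0$.

\emph{Step 2: the integral identity.} Let $I_k=\int_0^Gt^{k-a-1}(\varphi-1)^{(k)}\,dt$ for $0\le k\le m$. These integrals converge because $a<1$. For $k<m$, integration by parts gives
\[
I_{k+1}=(a-k)I_k+G^{k-a}(\varphi-1)^{(k)}(G),
\]
with no contribution from $t=0$. Solving this recursion,
\[
\mathcal I=\sum_{k=0}^m\frac{r^k}{k!}I_k=Q_m(a,r)I_0+G^{-a}\sum_{j=0}^{m-1}\beta_jG^j(\varphi-1)^{(j)}(G),
\qquad\beta_j=\sum_{k=j+1}^m\frac{r^k}{k!}\prod_{i=j+1}^{k-1}(a-i).
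\]
Here $Q_m(a,r)=0$ and $\beta_0=(Q_m(a,r)-1)/a=-1/a$. The shape of the transient drops out, and
\begin{equation}\label{law}
\mathcal I=G^{-a}\Big[\frac1a+\sum_{j=0}^{m-1}\beta_jG^j\varphi^{(j)}(G)\Big].
\end{equation}

\emph{Step 3: the boundary terms.} By \eqref{key} at $t=G$, the polynomial $s\mapsto\sum_{j=0}^ms^jG^j\varphi^{(j)}(G)/j!$ is bounded by $2e^{-\nu G}$ on $[0,r]$. All norms on polynomials of degree at most $m$ are equivalent. Hence the sum in \eqref{law} has modulus at most $\chi_ne^{-\nu G}$, where $\chi_n\ge1/a$ depends only on $n$. Combining \eqref{upper} with \eqref{law} and letting $\eta\to0$ gives $1/a\le\chi_ne^{-\nu G}$. Thus $\nu T\le\Theta_n:=(1+r_n)\ln(a\chi_n)$.
\end{proof}

The two theorems together solve the problem of Section II.

\begin{thm}\label{thm:main}
Let $n\ge2$. For the agents of Assumptions~\ref{as1}--\ref{as3}, the schedules \eqref{sched} and the protocols of Definition~\ref{def:prot}, a ratio $r>0$ is tolerable for order $n$ if and only if $r<r_n$. It is tolerable for every order if and only if $r\le1$.
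\end{thm}

\begin{proof}
Theorem~\ref{thm:suf} covers $r<r_n$. Let $r\ge r_n$, which forces $n\ge3$. Take any graph as in Assumption~\ref{as1}, $z_r=0$, $\bm g_{i,q}=\bm0$, $\bm\xi=\bm0$ and $f_{i,q}=Lx_{i,q}$ with $LT>\Theta_n$. Fix any causal protocol and an initial state with $\bm x_1(0)\ne\bm0$. The vector $e^{-Lt}\bm x_1(t)$ obeys the integrator chain with the causal input $e^{-Lt}u_1(t)$. By Theorem~\ref{thm:nec} with $\nu=L$, the error $\|\vs_1(t)\|$ has no bound valid for all times and schedules. The system is deterministic, so \eqref{nss} fails. The last claim follows from $r_n>1$ and $r_n\to1$.
\end{proof}

The threshold is not special to the agents used in this proof. It governs the decay rates of every controllable single-input linear system.

\begin{cor}\label{cor:lin}
Consider a controllable single-input linear time-invariant system of order $n\ge2$, and let $r,T>0$. Then $r<r_n$ if and only if, for every $\nu>0$, there are a causal protocol and a constant $C$ such that $\|\bm x(t)\|\le Ce^{-\nu t}\|\bm x(0)\|$ for all $t\ge0$, all initial states and all schedules in $\mathscr S(r,T)$.
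\end{cor}

\begin{proof}
Use the companion form $\dot{\bm x}=\bm A\bm x+\bm B(\bm c^{\rm T}\bm x+u)$. If $r<r_n$, the proof of Theorem~\ref{thm:suf} applies with $N=1$, $\bm H=1$, $z_r=0$, $L_g=0$ and $\bm v=\bm0$. The integral in \eqref{path} is then absent.

Conversely, let $r=r_n$ and $\nu\ge1$, and repeat the proof of Theorem~\ref{thm:nec} with a smaller $G\le\min\{T/(1+r),1/r\}$. Only \eqref{key} needs a new argument. Let $\phi(h)=v(\tau+t+h)/v(\tau)$ be the OFF continuation on $[0,l]$, where $l=rt$. As before, $|\phi|\le(1+\eta)e^{-\nu t}$. If $n$ is even, then $v=x_2$ and $|x_1(s)|\le\int_s^\infty|v|\le Se^{-\nu s}$. So for either parity of $n$,
\[
|\phi^{(m+1)}|\le C\Big(e^{-\nu t}+\sum_{j\le m}|\phi^{(j)}|\Big).
\]
Taylor's formula and the equivalence of norms on polynomials give, for $j\le m$,
\[
l^j\max|\phi^{(j)}|\le C\big(\max|\phi|+l^{m+1}\max|\phi^{(m+1)}|\big).
\]
These constants depend only on $n$ and $\bm c$. For small $G$ the two inequalities imply $l^m\max|\phi^{(m+1)}|\le Ce^{-\nu t}$. Hence $|\phi(h)-\Ty_m^h\varphi(t)|\le C_2te^{-\nu t}$, with $G$ and $C_2$ independent of $\nu$ and of the protocol. Thus \eqref{key} holds with $\nu-C_2$ in place of $\nu$. For $\nu>C_2$, the rest of the proof gives $(\nu-C_2)G\le\ln(a\chi_n)$, so the achievable rates are bounded. The same follows for every $r>r_n$.
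\end{proof}

\begin{rem}\label{rem:quad}
The method of two rates cannot approach $r_n$. Suppose that, for the nominal network with a constant gain, $\mathcal V=\vs^{\rm T}\bm P\vs$ with $\bm P>0$ satisfies $\dot{\mathcal V}\le-\delta_\alpha\mathcal V$ in the ON mode and $\dot{\mathcal V}\le\delta_\beta\mathcal V$ in the OFF mode. The sum of $\bm P^{1/2}\bm A_N\bm P^{-1/2}$ and its transpose has trace zero, and its eigenvalues are at most $\delta_\beta$. The two vector fields agree where all $\bm K\vs_i=0$, so at least $N(n-1)$ of these eigenvalues are at most $-\delta_\alpha$. Hence $\delta_\alpha/\delta_\beta\le1/(n-1)$. In contrast, constant gains tolerate the ratio $1$ for every $n$.
\end{rem}

\begin{rem}
The impossibility statements concern bounds that are uniform over the schedules, and they use the zero input in the OFF mode. They do not apply to hold or predictor schemes such as \cite{feng}. They also do not exclude larger ratios for particular agents when slow decay is acceptable, as for the pure integrator chain \cite{chitour}. On the design side, the gains and the residual $R$ in \eqref{nss} may be large, and they have not been optimized. The supremum of the ratios tolerable with constant gains lies in $[\underline r_n,r_n]$, and its exact value is not determined here.
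\end{rem}

\section{Numerical Results}
Table~\ref{tab} lists rounded values of \eqref{root} and of $\underline r_n$. The proofs do not use these values. For third- and fourth-order agents, the critical ON share is exactly $3-2\sqrt2$.

\begin{table}[h]
\centering
\caption{Critical ratios and ratios certified for constant gains.}\label{tab}
\begin{tabular}{l|cccccccc}
\hline
Order $n$&2&3&4&5&6&7&8&$n\to\infty$\\\hline
Critical ratio $r_n$&$\infty$&4.83&4.83&2.73&2.73&2.13&2.13&1\\
Critical ON share $1/(1+r_n)$&0&17\%&17\%&27\%&27\%&32\%&32\%&50\%\\
Constant-gain ratio $\underline r_n$&3.59&2.33&1.91&1.70&1.57&1.48&1.42&1\\\hline
\end{tabular}
\end{table}

The example of \cite{azar} has four second-order followers on an undirected graph with $\lambda_{\min}(\bm H)=0.1981$, and a reported ratio of $13.2\%$. For its virtual layer, a direct calculation shows that the constant gain $520\,[\theta^2,\ \theta]$, with any $\theta>0$, contracts every cycle with a ratio of up to $300\%$.

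By rescaling time, take $\theta=1$. An eigenvalue $\mu$ of $\bm H$ gives the polynomial $s^2+520\mu(s+1)$. Since $520\mu>102.5$, its roots $-\omega_1,-\omega_2$ are real, with $\omega_1/\omega_2<0.01$. Put $\rho=\omega_2/(\omega_2-\omega_1)<1.011$. Write the state of this mode as $c_1[1,-\omega_1]^{\rm T}+c_2[1,-\omega_2]^{\rm T}$ and use the norm $|c_1|+4|c_2|$. For an ON time $t>0$ and an OFF time $h\le3t$, the norm of the cycle map is the larger of
\begin{align*}
e^{-\omega_1t}\Big(|1-\rho\omega_1h|+4\rho\,\frac{\omega_1}{\omega_2}\,\omega_1h\Big)&\le e^{-\omega_1t}\max\{1,\ 3.16\,\omega_1t-1\},\\
e^{-\omega_2t}\Big(1+\rho\Big(\frac14+\frac{\omega_1}{\omega_2}\Big)\omega_2h\Big)&\le e^{-\omega_2t}(1+0.79\,\omega_2t).
\end{align*}
Both are below $1$, because $\max_{x\ge0}(3.16x-1)e^{-x}<0.85$.

The nonlinear followers of that example satisfy Assumption~\ref{as2} with $L=3.6$ and $L_g=0.5$. If their noise is a stationary Ornstein--Uhlenbeck process, Assumption~\ref{as3} holds as well. Since $r_2=\infty$, Theorem~\ref{thm:suf} provides a protocol for any prescribed finite ratio, with the physical inputs switched off during the outages.

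\section{Conclusion}
The exact resiliency level was found for random strict-feedback MASs with linear growth, when the input is zero in the OFF mode and no minimum ON time is available. Tracking can be guaranteed for the whole class, uniformly over the schedules, exactly when the cycle-by-cycle OFF-to-ON ratio is below $r_n$. A distributed linear protocol with a timer attains every such ratio, and no deterministic causal protocol does better. As the order grows, the critical ON share rises to one half. The exact level for constant gains and the case of links that fail at different times remain open.

\end{document}
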